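\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Update}{Update}
\DeclareMathOperator{\Splice}{Splice}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{The Log-Density Exponent under Arbitrary Constraints:\\
Optimal Approximation of Nonnegative Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

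\begin{document}
\maketitle

\begin{abstract}
Densest $k$-Subgraph asks to maximize a quadratic form with nonnegative
coefficients under a cardinality constraint. It can be approximated within
$n^{1/4+\varepsilon}$, and Jones, Potechin, Rajendran and Xu [STOC '23] showed
that Sum-of-Squares does no better on random graphs. The exponent $1/4$ comes from
the \emph{log-density framework}, whose worst-case algorithms have been designed
one problem at a time.

We show that this exponent governs nonnegative polynomial optimization under
\emph{any} constraint. A form of degree $r$ with nonnegative coefficients can be
maximized within a factor $N^{r/4+\varepsilon}$, in polynomial time, over every
compact convex subset of $\R^N_{\ge0}$ given by a linear optimization oracle. The
elementary bound is $N^{(r-1)/2}$. For every $r\ge2$ the exponent $r/4$ is optimal,
unconditionally: a factor $N^{r/4-\varepsilon}$ requires $\exp(N^{\Omega(1)})$
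oracle calls. For explicit packing constraints, including Max $r$-CSP over arbitrary
alphabets, we lower the exponent to $\frac{r-1}{4}+\frac{9}{64}$. This is within an
additive $9/64$ of the exponent predicted by random instances, for every $r$.

The algorithm closes a family of distributions on monomials under two simple
operations. We analyze it by following the member of the family that is closest to
the optimum in R\'enyi divergence, as the order of the divergence varies.
\end{abstract}

\section{Introduction}

Many optimization problems ask for a feasible set that contains as many edges as
possible of a given $r$-uniform hypergraph on $N$ vertices. In Densest
$k$-Subgraph, $r=2$ and a set is feasible if it has at most $k$ vertices. In Max
$r$-CSP, the vertices are variable--label pairs and a feasible set has at most one
label per variable. In assignment problems a feasible set is a matching. In each
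case linear functions are easy to maximize over the feasible sets. The difficulty
lies in the degree of the objective.

For Densest $k$-Subgraph the cost of this difficulty is well understood. Bhaskara,
Charikar, Chlamt\'a\v{c}, Feige and Vijayaraghavan \cite{BCCFV10} gave an
$N^{1/4+\varepsilon}$-approximation. Jones, Potechin, Rajendran and Xu \cite{JPRX23}
proved that Sum-of-Squares of degree $N^{\delta}$ has integrality gap
$N^{1/4-\varepsilon}$ on random graphs. The premise of \cite{JPRX23} is that random
instances are the hardest ones, for this problem and for its relatives, so that
the threshold in a planted model determines the worst-case approximation ratio.

This premise has been tested only for particular constraints. Each matching
worst-case algorithm \cite{BCCFV10,CDK12,CDM17} counts copies of a tree tailored
to the problem and relies on the ability to take \emph{any} sufficiently small set
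as a solution. That ability is already lost for CSPs, where the matching
algorithms of \cite{CMMV17} need a random or expanding constraint graph. One may
therefore ask how much harder an adversary can make the problem by choosing the
constraint as well as the hypergraph. We determine the answer for constraints given
by an oracle, and we nearly determine it for packing constraints.

\subsection{Our contributions}

Let $T$ be a nonnegative tensor indexed by $[N_1]\times\dots\times[N_r]$, where
$N_i\ge2$, and put $M=N_1\cdots N_r$. For nonempty compact sets
$K_i\subseteq\R^{N_i}_{\ge0}$, let
\[
T(x_1,\dots,x_r)=\sum_{e}T(e)\prod_{i=1}^r x_i(e_i),
\qquad
\OPT=\max_{x_i\in K_i}T(x_1,\dots,x_r).
\]
A \emph{$\kappa$-approximate oracle} for $K_i$ takes a vector $c\ge0$ and returns
$x\in K_i$ with $\langle c,x\rangle\ge\kappa^{-1}\max_{y\in K_i}\langle c,y\rangle$.
It is \emph{exact} if $\kappa=1$. Nothing else is assumed about $K_i$. For example,
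it may consist of the indicator vectors of an arbitrary family of sets.

\begin{theorem}\label{thm:main}
Fix $r\ge2$ and $\varepsilon>0$. There is a deterministic algorithm which, given $T$
and $\kappa$-approximate oracles for $K_1,\dots,K_r$, runs in time
$\mathrm{poly}(M,\kappa)$ and returns $x_i\in K_i$ with
\[
\OPT\le O\bigl(\kappa^rM^{1/4+\varepsilon}\bigr)\cdot T(x_1,\dots,x_r).
\]
If there is an optimal solution whose $i$th vector has $k_i$ nonzero entries, then
$M^{1/4}$ may be replaced by $\prod_iN_i^{\alpha_i(1-\alpha_i)}$, where
$\alpha_i=\min\{\frac12,\log_{N_i}k_i\}$.
\end{theorem}

When all $N_i$ equal $N$, the ratio is $N^{r/4+\varepsilon}$. An elementary argument
gives $N^{(r-1)/2}$ (Remark~\ref{rem:elementary}), and we know of no earlier bound
with a better exponent in this generality. The new exponent is smaller for every
$r\ge3$. It cannot be improved, even with unbounded computation and
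subexponentially many oracle calls.

\begin{theorem}\label{thm:lower}
Fix $r\ge2$ and $\varepsilon>0$, and let $\delta=\varepsilon/(3r)$. For all large $N$
there is a $0/1$ tensor $T$ on $[N]^r$ with the following property. Suppose a
randomized algorithm, given exact oracles for arbitrary compact convex sets
$K_i\subseteq\R^N_{\ge0}$, outputs a number in $[\OPT/N^{r/4-\varepsilon},\OPT]$ with
probability at least $2/3$. Then it makes more than $\exp(N^\delta/2)$ oracle calls
in the worst case.
\end{theorem}

\begin{corollary}\label{cor:poly}
For every $r\ge2$ and $\varepsilon>0$, a form of degree $r$ with nonnegative
coefficients can be maximized within a factor $O(N^{r/4+\varepsilon})$ in polynomial
time over any compact convex $K\subseteq\R^N_{\ge0}$ given by an exact oracle. No
algorithm making polynomially many oracle calls achieves $N^{r/4-\varepsilon}$.
\end{corollary}

Explicit packing constraints allow small partial solutions to be added together,
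and we can take advantage of this. A \emph{packing polytope} is a bounded set
$\{x\ge0:Ax\le\one\}$ where $A$ is a nonnegative matrix.

\begin{theorem}\label{thm:packing}
Fix $r\ge2$ and $\varepsilon>0$. If $K_1,\dots,K_r\subseteq\R^N_{\ge0}$ are packing
polytopes given by $R\ge2$ constraints in total, then a deterministic
polynomial-time algorithm achieves the ratio
\[
O\bigl(N^{\frac{r-1}{4}+\frac{9}{64}+\varepsilon}\,(\log R)^r\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:integer}
Fix $r\ge2$, $d\ge1$ and $\varepsilon>0$. Consider an $r$-uniform hypergraph on $[N]$
with nonnegative edge weights, and constraints $|S\cap A|\le b_A$ with positive
integers $b_A$, such that each vertex lies in at most $d$ of the sets $A$. There is
a randomized polynomial-time
$O(N^{\frac{r-1}{4}+\frac{9}{64}+\varepsilon})$-approximation for the maximum weight
spanned by a feasible set $S$. This applies in particular to Max $r$-CSP, where $N$
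is the number of variable--label pairs. No assumption is made on the constraint
hypergraph, the predicates or the value of the instance.
\end{corollary}

Random instances predict the exponent $\frac{r-1}{4}$ for these problems. Unlike
Theorem~\ref{thm:main}, Theorem~\ref{thm:packing} is not known to be tight: we were
not able to remove the $9/64$. For particular constraints one can do better. For
example, for $r=2$ our exponent $25/64$ is worse than those of \cite{BCCFV10} for
Densest $k$-Subgraph and of \cite{CHK11} for Max 2-CSP.

\subsection{The log-density framework}

The following calculation explains the exponents. It is not used in the proofs.
Plant a random hypergraph of density $q$ on $k=N^\alpha$ vertices, where
$\alpha\le1/2$, inside a random $r$-uniform hypergraph of density $p$. The framework
predicts that the planted part is hard to detect when $q$ is polynomially smaller
than $p^\alpha$. For graphs this is the regime covered by \cite[Theorem 1.1]{JPRX23}.
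For hypergraphs, see \cite[Conjecture 1.5]{CDM17} and the low-degree lower bounds
of \cite{DMW23}.

Under a cardinality constraint an algorithm can always collect about $k$ edges. The
hardest choice is therefore $p=k^{-(r-1)}$, where a random $k$-set also spans about
$k$ edges. The planted set spans about $k^rp^\alpha$ edges, so the gap is
$N^{(r-1)\alpha(1-\alpha)}$. Under an arbitrary constraint, separate edges cannot be
combined, and the algorithm is only sure of one edge. The same calculation with
$p=k^{-r}$ gives $N^{r\alpha(1-\alpha)}$. This is exactly the guarantee of
Theorem~\ref{thm:main}.

\subsection{Our approach}

An optimal solution defines a probability distribution $\mu$ on the entries of $T$,
in which each entry is weighted by its contribution to $\OPT$. The algorithm builds
a polynomial-size family of guesses $\nu$ for $\mu$ using two operations. The
\emph{update} operation finds a feasible point adapted to the marginals of $\nu$ and
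forms the distribution that this point induces. The \emph{splice} operation replaces
one marginal of a guess by the corresponding marginal of another. Splicing takes the
place of the caterpillars in \cite{BCCFV10}, and it does not depend on the
constraint.

For $w\in(0,1]$ we look at the guess that maximizes
$\sum_e\mu(e)^{1-w}\nu(e)^w$. In each coordinate $i$ this guess has two entropies.
The first, $h_i$, counts the vertices over which the guess is spread. The second,
$g_i$, counts those among them which the optimum uses. For a planted set in a random
hypergraph, $(g_i,h_i)$ starts at $(\log k,\log N)$. The proof has three steps.
\begin{enumerate}
\item The best guess cannot be improved by an update. This bounds the logarithm of
the approximation ratio by $\sum_i\int_0^1(h_i-g_i)\,dw$.
\item The best guess cannot be improved by a splice. Hence, as $w$ increases, every
unit by which $h_i$ drops costs at least $w$ units of $g_i$.
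\item A one-dimensional inequality converts this exchange rate into
$\int_0^1(h_i-g_i)\,dw\le\alpha_i(1-\alpha_i)\log N_i$.
\end{enumerate}
In a random instance everything happens at the single value $w=\alpha$. A general
instance may have a different log-density at each scale, and integrating over $w$
accounts for all scales together.

\subsection{Related work}

\paragraph{Worst-case log-density algorithms}
Besides Densest $k$-Subgraph, the framework has given conditionally tight
algorithms for Smallest $p$-Edge Subgraph \cite{CDK12} and Minimum $k$-Union
\cite{CDM17}. Algorithms for Densest $k$-Subhypergraph appear in \cite{CDKKR18} for
$r=3$, and in \cite{Tay16} for general $r$ with an exponent close to $(r-1)/2$. For
Max 2-CSP, \cite{CHK11} gives $N^{1/3}$ in the worst case and \cite{CMMV17} gives
$N^{1/4+\varepsilon}$ on semi-random instances.

\paragraph{Polynomial optimization}
On the Euclidean sphere, general forms can be approximated within $O(N^{r/2-1})$
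\cite{HLZ10}, and forms with nonnegative coefficients within $O(N^{r/4-1/2})$
\cite{BGGLT17}. Replacing a general feasible set by an ellipsoid can cost a further
factor $\sqrt N$ for each of the $r$ arguments. The restriction to the nonnegative
orthant is necessary for our result. For general symmetric convex bodies in the
oracle model, already the maximum of $\|x\|_2$ cannot be approximated within
$o(\sqrt{N/\log N})$ \cite{BGKKLS01}.

\paragraph{Tools}
Several ingredients are standard. Our fair points are approximate proportionally
fair allocations, or equivalently Lozanovskii factorizations \cite{Loz69}, computed
by the Frank--Wolfe method \cite{FW56}. A splice is a step of iterative proportional
fitting \cite{Csi75}. The nested pigeonhole argument in Section~\ref{sec:setup} is of
the kind used for strong regularity lemmas \cite{AFKS00}. We combine partial
solutions by multiplicative weights as in \cite{GK07} and round by alteration as in
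\cite{BKNS12}. The lower bound hides a random set in the oracle, as in \cite{SF11}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} describes the
algorithm. Section~\ref{sec:charging} contains the analysis and proves
Theorem~\ref{thm:main}. Section~\ref{sec:packing} proves Theorem~\ref{thm:packing},
and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The appendices compute
fair points and derive the two corollaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions}

Logarithms are natural unless a base is shown. Running time counts arithmetic
operations and oracle calls. On rational inputs, with oracle answers of polynomial
bit length, all numbers that we compute have polynomial bit length.

Querying the unit vectors identifies the coordinates that vanish on all of $K_i$. We
discard these and write $V_i\subseteq[N_i]$ for the rest. Elements of
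$\Omega=V_1\times\dots\times V_r$ are called \emph{edges}. We may assume that $T$ is
not identically zero on $\Omega$. By multilinearity, $\OPT$ does not change when
$K_i$ is replaced by $\conv K_i$, and in particular $\OPT>0$.

A \emph{guess} is a function $\nu:\Omega\to\R_{\ge0}$ of total mass at most $1$. Its
$i$th marginal is $\nu_i(v)=\sum_{e:e_i=v}\nu(e)$. We write $\delta_e$ for a point
mass and $\unif$ for the uniform distribution on $\Omega$. We will use Markov's
inequality in the following forms.

\begin{fact}\label{fact:markov}
Let $\pi$ be a probability distribution on $\Omega$, let $e\sim\pi$, and let $C\ge1$.
\begin{enumerate}
\item[(a)] If $f\ge0$ and $\E_\pi f\le A$, then $f(e)\le CA$ with probability at
least $1-1/C$.
\item[(b)] If $q:V_i\to\R_{\ge0}$ and $\sum_vq(v)\le A$, then
$q(e_i)\le CA\,\pi_i(e_i)$ with probability at least $1-1/C$.
\end{enumerate}
\end{fact}

\subsection{Fair points}

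The oracles are used through the next lemma, which is proved in
Appendix~\ref{app:fair}.

\begin{lemma}[Fair point]\label{lem:fair}
Let $K\subseteq\R^V_{\ge0}$ be compact, with no coordinate vanishing on all of $K$.
Given a $\kappa$-approximate oracle for $K$ and weights $\omega\ge0$ with
$\sum_v\omega(v)\le1$, one can compute in time $\mathrm{poly}(|V|,\kappa)$ a strictly
positive vector $z$, as an explicit convex combination of oracle answers, such that
\[
\sum_{v\in V}\omega(v)\frac{x(v)}{z(v)}\le4\kappa\qquad\text{for all }x\in K.
\]
We call $z$ a fair point of $K$ for $\omega$.
\end{lemma}

\begin{remark}\label{rem:elementary}
Let $\kappa=1$ and let $z$ be fair for the uniform weights. Any $x\in K$ exceeds
$\sqrt N z$ in at most $4\sqrt N$ coordinates. Thus, at a loss of $O(\sqrt N)$, one
argument of $T$ can be replaced by $z$ or by the oracle's answer to a unit vector.
Doing this for $r-1$ arguments and calling the oracle for the last one gives the
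ratio $O(N^{(r-1)/2})$.
\end{remark}

\section{The Update and Splice Algorithm}\label{sec:alg}

\subsection{Scales}

We describe the algorithms for Theorems~\ref{thm:main} and~\ref{thm:packing}
together. The algorithm has a set $\Theta$ of \emph{scales}, cost vectors $c_i\ge0$
with $\langle c_i,x\rangle\le1$ on $K_i$, and the sets
\[
K_i^\theta=\{x\in K_i:\langle c_i,x\rangle\le\theta\},\qquad\theta\in\Theta .
\]
Note that $K_i^1=K_i$. There are two settings.
\begin{itemize}
\item In the \emph{oracle setting}, $\Theta=\{1\}$ and $c_i=0$. A reader interested
only in Theorem~\ref{thm:main} can ignore $\theta$ throughout.
\item In the \emph{packing setting}, the $K_i$ are packing polytopes, the $c_i$ are
given, and $\Theta=\{2^{-t}:t=0,1,\dots,\lceil\log_2M\rceil\}$. Linear programming
gives an exact oracle for each $K_i^\theta$, so $\kappa=1$.
\end{itemize}

\subsection{The two operations}

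\begin{definition}[Update]
Given a guess $\nu$ and a scale $\theta$, let $z_i$ be a fair point of $K_i^\theta$
for $\nu_i$, and write $z=(z_1,\dots,z_r)$. We call $(\theta,z)$ a \emph{candidate}
and define
\[
\Update_\theta(\nu)(e)=\frac{T(e)\prod_iz_i(e_i)}{T(z)} .
\]
\end{definition}

\begin{definition}[Splice]
Given guesses $\nu,\nu'$ and $i\in[r]$, define
\[
\Splice_i(\nu,\nu')(e)=\nu(e)\,\frac{\nu'_i(e_i)}{\nu_i(e_i)},
\]
with value $0$ when $\nu_i(e_i)=0$.
\end{definition}

Both operations produce guesses.

\subsection{Summary of the algorithm}

Fix an integer $s\ge2$, depending only on $r$ and $\varepsilon$, and let $m=s^3$.
\begin{enumerate}
\item Let $\calN_0=\{\unif\}\cup\{\delta_e:e\in\Omega\}$.
\item For $t=0,\dots,m^s-1$, obtain $\calN_{t+1}$ from $\calN_t$ by adding
$\Update_\theta(\nu)$ and $\Splice_i(\nu,\nu')$ for all $\nu,\nu'\in\calN_t$,
$\theta\in\Theta$ and $i\in[r]$.
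\item Among the candidates computed, return one that maximizes $T(z)/\theta$. Call
this maximum $\ALG$.
\end{enumerate}
We have $|\calN_{t+1}|\le(1+|\Theta|)|\calN_t|+r|\calN_t|^2$ and the number of rounds
is constant. The running time is therefore polynomial.

\section{Entropy Charging Arguments}\label{sec:charging}

In this section and the next, constants in $O(\cdot)$ depend only on $r$, unless a
subscript indicates otherwise.

\subsection{Setup}\label{sec:setup}

Fix an optimal solution $(x_1,\dots,x_r)$, let $k_i$ be the support size of $x_i$,
and put
\[
\mu(e)=\frac{T(e)\prod_ix_i(e_i)}{\OPT},\qquad
F_1=\Bigl\{e:\mu(e)\ge\frac1{2M}\Bigr\}.
\]
Then $\mu$ is a probability distribution and $\mu(F_1)\ge1/2$. Let $w_j=j/s$, and set
\[
\Lambda=(2M)^{1/m},\quad C=14r|\Theta|,\quad
B=\lceil(s+1)\log(2CM^2)\rceil,\quad \tau=s\log(BC\Lambda).
\]
Since $m=s^3$,
\begin{equation}\label{eq:error}
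s\tau\le\frac{\log M}{s}+O_s(\log\log M).
\end{equation}

We construct nonempty sets $F_1\supseteq F_2\supseteq\dots\supseteq F_{s+1}$,
integers $0=a_0\le a_1\le\dots\le a_s$, and guesses $\nu^1,\dots,\nu^s$. Step $j$
starts from $F_j$ and $a_{j-1}$. It chooses $a_j$ and $\nu^j$ as described here, and
then $F_{j+1}$ as described in Section~\ref{sec:typical}.

\begin{definition}[Affinity]
For a guess $\nu$, let
\[
Z_j(\nu)=\sum_{e\in F_j}\mu(e)^{1-w_j}\nu(e)^{w_j},\qquad
Z_j^*(t)=\max_{\nu\in\calN_t}Z_j(\nu).
\]
\end{definition}

The function $Z_j^*$ is nondecreasing. It is at most $1$ by H\"older's inequality,
and at least $1/(2M)$ because $\calN_0$ contains a point mass on $F_j$. Cut the
interval $[a_{j-1},a_{j-1}+m^{s-j+1}]$ into $m$ equal parts. On one of them, which we
call $[a_j,a_j+m^{s-j}]$, the function $Z_j^*$ grows by a factor of at most
$\Lambda$. Let $\nu^j$ maximize $Z_j$ over $\calN_{a_j}$, and define the probability
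distribution
\[
\pi^j(e)=\frac{\one_{e\in F_j}\,\mu(e)^{1-w_j}\nu^j(e)^{w_j}}{Z_j(\nu^j)} .
\]

\begin{lemma}[Stability]\label{lem:stable}
Let $\nu'$ be $\Update_\theta(\nu^j)$, or $\Splice_i(\nu^j,\unif)$, or, when $j<s$,
$\Splice_i(\nu^j,\nu^{j+1})$. Then
\[
\E_{e\sim\pi^j}\left[\left(\frac{\nu'(e)}{\nu^j(e)}\right)^{w_j}\right]\le\Lambda .
\]
\end{lemma}

\begin{proof}
The chosen intervals are nested and have length at least $1$. Hence $a_j+1$, and
also $a_{j+1}+1$ when $j<s$, are at most $a_j+m^{s-j}$. In all three cases
$\nu'\in\calN_{a_j+m^{s-j}}$, so $Z_j(\nu')\le\Lambda Z_j(\nu^j)$. The expectation is
at most $Z_j(\nu')/Z_j(\nu^j)$.
\end{proof}

\subsection{Typical edges}\label{sec:typical}

Let $(\theta,z^{j,\theta})$ be the candidate computed from $\nu^j$ at scale $\theta$.
Define $x_i^{j,1}=x_i$. For $\theta<1$, obtain $x_i^{j,\theta}$ from $x_i$ by setting
to zero every coordinate $v$ with $c_i(v)x_i(v)>\theta\pi^j_i(v)$. Packing polytopes
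are down-closed, so $x_i^{j,\theta}\in K_i^\theta$ in both settings. Finally, put
$\pi^0_i(v)=c_i(v)x_i(v)$. This vector has total mass at most $1$.

\begin{definition}[Typical edge]
An edge $e$ in the support of $\pi^j$ is \emph{typical at step $j$} if the following
hold for all $i\in[r]$ and $\theta\in\Theta$.
\begin{enumerate}
\item[(T1)] $\pi^j(e)\ge1/(CM)$.
\item[(T2)] $\pi_i^j(e_i)\ge1/(Ck_i)$.
\item[(T3)] $\Update_\theta(\nu^j)(e)\le(C\Lambda)^s\,\nu^j(e)$.
\item[(T4)] $\nu^j_i(e_i)\,x_i^{j,\theta}(e_i)/z_i^{j,\theta}(e_i)
\le4\kappa C\,\pi^j_i(e_i)$.
\item[(T5)] $\nu^j_i(e_i)\ge(C\Lambda)^{-s}/N_i$.
\item[(T6)] $\pi^{j-1}_i(e_i)\le C\pi^j_i(e_i)$.
\item[(T7)] If $j\ge2$, then
$\pi_i^{j-1}(e_i)\bigl(\nu^j_i(e_i)/\nu_i^{j-1}(e_i)\bigr)^{w_{j-1}}
\le C\Lambda\,\pi^j_i(e_i)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
The edges that are typical at step $j$ have $\pi^j$-measure at least $1/2$.
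\end{lemma}

\begin{proof}
There are at most $7r|\Theta|=C/2$ conditions, and Fact~\ref{fact:markov} shows that
each fails with probability at most $1/C$, as follows.
\begin{itemize}
\item For (T1), use (a) with $f=1/\pi^j$.
\item For (T2), use (b) with $q$ the indicator of the support of $x_i$, which
contains the support of $\pi_i^j$.
\item For (T3) and (T5), use (a), the bound $w_j\ge1/s$, and Lemma~\ref{lem:stable}
for $\Update_\theta(\nu^j)$ and $\Splice_i(\nu^j,\unif)$ respectively.
\item For (T4), use (b) and Lemma~\ref{lem:fair}.
\item For (T6), use (b) with $q=\pi_i^{j-1}$.
\item For (T7), Lemma~\ref{lem:stable} at step $j-1$ gives
$\sum_v\pi_i^{j-1}(v)\bigl(\nu_i^j(v)/\nu_i^{j-1}(v)\bigr)^{w_{j-1}}\le\Lambda$, where
$v$ ranges over the support of $\pi_i^{j-1}$. Now use (b).\qedhere
\end{itemize}
\end{proof}

Let $u_j(e)=\log(\mu(e)/\nu^j(e))$. For a typical edge, (T1) gives
$\nu^j(e)^{w_j}\ge1/(2CM^2)$, and hence
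\[
-\log(2M)\le u_j(e)\le s\log(2CM^2).
\]
This range is covered by $B$ intervals of length $1$. We may therefore choose a set
$F_{j+1}$ of edges typical at step $j$ such that
\begin{equation}\label{eq:class}
\pi^j(F_{j+1})\ge\frac1{2B},\qquad\text{and $u_j$ varies by at most $1$ on }F_{j+1}.
\end{equation}
This completes the construction.

From now on \emph{fix one edge} $e\in F_{s+1}$. It is typical at every step. Define
\[
u_j=u_j(e),\qquad g_i^j=-\log\pi^j_i(e_i),\qquad h_i^j=-\log\nu^j_i(e_i).
\]

\begin{lemma}[Evolution of the entropies]\label{lem:evolution}
For each $i\in[r]$ the following hold.
\begin{enumerate}
\item[(i)] $0\le g_i^j\le\log k_i+\tau$ and $0\le h_i^j\le\log N_i+\tau$ for all $j\in[s]$.
\item[(ii)] $g_i^{j+1}\le g_i^j+\tau$ for $j<s$.
\item[(iii)] $w_j(h_i^j-h_i^{j+1})\le g_i^j-g_i^{j+1}+\tau$ for $j<s$.
\item[(iv)] $g_i^s=h_i^s$. Moreover $Z_s(\nu^s)=1$.
\end{enumerate}
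\end{lemma}

\begin{proof}
Taking logarithms in (T2) and (T5) gives (i). Doing so in (T6) and (T7) at step $j+1$
gives (ii) and (iii). Since $w_s=1$, we have $Z_s(\nu)=\nu(F_s)$, and a point mass on
$F_s$ attains the value $1$. Thus $\nu^s$ is a probability distribution on $F_s$, and
$\pi^s=\nu^s$.
\end{proof}

\subsection{Charging the approximation ratio to the coordinates}

In the oracle setting let $Y_j=0$. In the packing setting let
\[
Y_j=\min_{i\in[r]}\,(g_i^1-g_i^j).
\]

\begin{lemma}\label{lem:update}
For every $j\in[s]$,
\[
u_j\le\log\frac{\kappa^r\ALG}{\OPT}+\sum_{i=1}^r(h_i^j-g_i^j)-Y_j+O(\tau).
\]
\end{lemma}

\begin{proof}
We first find $\theta\in\Theta$ such that
\begin{equation}\label{eq:theta}
\theta\le2C\exp(-Y_j)\qquad\text{and}\qquad
x_i^{j,\theta}(e_i)=x_i(e_i)\quad\text{for all }i.
\end{equation}
If $C\exp(-Y_j)\ge1$, which always holds in the oracle setting, take $\theta=1$.
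Otherwise, note that
\[
C\exp(-Y_j)=C\max_i\frac{\pi_i^1(e_i)}{\pi_i^j(e_i)}\ge\frac1M
\]
by (T2) at step $1$. So some $\theta\in\Theta$ lies between $C\exp(-Y_j)$ and
$2C\exp(-Y_j)$. By (T6) at step $1$,
\[
c_i(e_i)x_i(e_i)\le C\pi_i^1(e_i)\le\theta\pi_i^j(e_i),
\]
which proves \eqref{eq:theta}.

Write $z=z^{j,\theta}$. By (T3), the definitions of $\mu$ and $\Update_\theta$, and
then (T4) together with $T(z)\le\theta\ALG$,
\[
\frac{\mu(e)}{\nu^j(e)}
\le(C\Lambda)^s\,\frac{T(z)}{\OPT}\prod_i\frac{x_i(e_i)}{z_i(e_i)}
\le(C\Lambda)^s\,\frac{\theta\ALG}{\OPT}
\prod_i\frac{4\kappa C\,\pi_i^j(e_i)}{\nu_i^j(e_i)} .
\]
Take logarithms.
\end{proof}

\begin{lemma}[Charging lemma]\label{lem:charging}
We have
\[
\Bigl(1-\frac1s\Bigr)\log\frac{\OPT}{\kappa^r\ALG}
\le\frac1s\sum_{j=1}^s\Bigl(\sum_{i=1}^r(h_i^j-g_i^j)-Y_j\Bigr)
+O\Bigl(\frac{\log M}{s}+s\tau\Bigr).
\]
\end{lemma}

\begin{proof}
Let $X_j=\log Z_j(\nu^j)$. Since $Z_1(\unif)\ge\mu(F_1)M^{-1/s}$, we have
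$X_1\ge-\frac1s\log M-\log2$. Also $X_s=0$ by Lemma~\ref{lem:evolution}(iv).

For $j<s$, the guess $\nu^j$ belongs to $\calN_{a_{j+1}}$. Using \eqref{eq:class},
\[
Z_{j+1}(\nu^{j+1})\ge Z_{j+1}(\nu^j)
=Z_j(\nu^j)\sum_{e'\in F_{j+1}}\pi^j(e')\exp\bigl(-u_j(e')/s\bigr)
\ge\frac{Z_j(\nu^j)}{2B}\exp\bigl(-(u_j+1)/s\bigr).
\]
Thus $u_j/s\ge X_j-X_{j+1}-O(\tau)$, and summing gives
\[
\frac1s\sum_{j=1}^{s-1}u_j\ge-\frac{\log M}{s}-O(s\tau).
\]
Substituting Lemma~\ref{lem:update} proves the claim with the sum over $j$ ending at
$s-1$. The term $j=s$ may be added because $h_i^s=g_i^s$ and $Y_s\le\log M+\tau$.
\end{proof}

\subsection{The tradeoff lemma for one coordinate}

It remains to bound the average of $h_i^j-g_i^j$ over $j$. This is where the
log-density exponent appears. For $\alpha\in[0,\frac12]$ and $w\in(0,1]$, define
\[
\sigma_\alpha(w)=\begin{cases}(w-\alpha)^2/w&\text{if }w\ge\alpha^2,\\
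0&\text{otherwise.}\end{cases}
\]
Then $0\le\sigma_\alpha\le1$. Set $g_i^{s+1}=0$ and $b_i^j=g_i^j-g_i^{j+1}$ for
$j\in[s]$. By Lemma~\ref{lem:evolution}, $b_i^j\ge-\tau$.

\begin{lemma}[Tradeoff lemma]\label{lem:tradeoff}
For every $i\in[r]$ and $\alpha\in[0,\frac12]$,
\[
\frac1s\sum_{j=1}^s(h_i^j-g_i^j)
\le\alpha^2\log N_i+(1-2\alpha)g_i^1-\sum_{j=1}^s\sigma_\alpha(w_j)\,b_i^j
+\frac{\log N_i}{s}+O(s\tau).
\]
\end{lemma}

\begin{proof}
We omit the index $i$. Let $J$ be the least $j\in[s]$ with $w_j\ge\alpha^2$, and
consider the potential
\[
\Psi_j=(w_j-\alpha^2)h^j-(w_j+1-2\alpha)g^j .
\]
For $J\le j<s$ we have $0\le w_j-\alpha^2\le w_j$, so Lemma~\ref{lem:evolution}(iii)
gives
\begin{align*}
\Psi_{j+1}-\Psi_j
&=\frac{h^{j+1}-g^{j+1}}{s}-(w_j-\alpha^2)(h^j-h^{j+1})+(w_j+1-2\alpha)b^j\\
&\ge\frac{h^{j+1}-g^{j+1}}{s}
+\Bigl(w_j+1-2\alpha-\frac{w_j-\alpha^2}{w_j}\Bigr)b^j-\tau\\
&=\frac{h^{j+1}-g^{j+1}}{s}+\sigma_\alpha(w_j)b^j-\tau .
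\end{align*}
At the endpoints, $\Psi_s=-(1-\alpha)^2g^s=-\sigma_\alpha(1)b^s$ by
Lemma~\ref{lem:evolution}(iv), and $\Psi_J\ge-(w_J+1-2\alpha)g^J$. Summing over $j$,
\[
\frac1s\sum_{j=J+1}^s(h^j-g^j)
\le(w_J+1-2\alpha)g^J-\sum_{j=1}^s\sigma_\alpha(w_j)b^j+s\tau .
\]
For the remaining terms, parts (i) and (ii) of Lemma~\ref{lem:evolution} give
\[
\frac1s\sum_{j=1}^J(h^j-g^j)\le w_J(\log N-g^J)+O(s\tau).
\]
Add these two bounds, and use $w_J\le\alpha^2+1/s$ and $g^J\le g^1+s\tau$.
\end{proof}

\subsection{Final bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm in the oracle setting. Apply Lemma~\ref{lem:tradeoff} to coordinate
$i$ with $\alpha_i=\min\{\frac12,\log_{N_i}k_i\}$. Either $1-2\alpha_i=0$, or
$g_i^1\le\alpha_i\log N_i+\tau$. In both cases,
\[
\alpha_i^2\log N_i+(1-2\alpha_i)g_i^1\le\alpha_i(1-\alpha_i)\log N_i+\tau .
\]
Also $\sum_j\sigma_{\alpha_i}(w_j)b_i^j\ge-s\tau$. Lemma~\ref{lem:charging} and
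\eqref{eq:error} now yield
\[
\log\frac{\OPT}{\kappa^r\ALG}\le\sum_{i=1}^r\alpha_i(1-\alpha_i)\log N_i
+O\Bigl(\frac{\log M}{s}\Bigr)+O_s(\log\log M).
\]
For $s$ large enough in terms of $r$ and $\varepsilon$, the error terms are at most
$\varepsilon\log M+O_{\varepsilon}(1)$. The first statement of the theorem follows
from $\alpha_i(1-\alpha_i)\le1/4$.

The algorithm returns vectors $z_i$ that are explicit convex combinations of points
of $K_i$. For $i=1,\dots,r$ in turn, replace $z_i$ by the best point in its
combination. By multilinearity the value does not decrease.
\end{proof}

\section{Packing Constraints}\label{sec:packing}

Throughout this section we are in the packing setting, with $N_i=N$ for all $i$.

\subsection{The gain from small scales}

\begin{lemma}\label{lem:block}
For any cost vectors $c_i\ge0$ with $\langle c_i,x\rangle\le1$ on $K_i$, the algorithm
returns $\theta\in\Theta$ and $z_i\in K_i^\theta$ with $T(z)\ge\theta\,\OPT/\rho$,
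where $\rho=O_\varepsilon(N^{\frac{r-1}4+\frac9{64}+\varepsilon})$.
\end{lemma}

\begin{proof}
This time take $\alpha_i=\min\{\frac12,g_i^1/\log N\}$. Then
\[
\alpha_i^2\log N+(1-2\alpha_i)g_i^1=\alpha_i(1-\alpha_i)\log N .
\]
Lemmas~\ref{lem:charging} and~\ref{lem:tradeoff} give
\begin{equation}\label{eq:withgain}
\Bigl(1-\frac1s\Bigr)\log\frac{\OPT}{\ALG}
\le\sum_i\alpha_i(1-\alpha_i)\log N-\Gamma+O\Bigl(\frac{\log M}s+s\tau\Bigr),
\end{equation}
where
\[
\Gamma=\frac1s\sum_{j=1}^sY_j+\sum_{j=1}^s\sum_{i=1}^r\sigma_{\alpha_i}(w_j)b_i^j .
\]
We claim that $\Gamma\ge\frac14\min_ig_i^1-O(s\tau)$.

First, $\sigma_\alpha(w)\ge w-\frac34$ for all $\alpha\le\frac12$ and $w\le1$. This is
clear for $w\le\frac34$. For larger $w$ we have
$\sigma_\alpha(w)\ge(w-\frac12)^2/w=w-1+\frac1{4w}\ge w-\frac34$.

Next, extend the definition of $Y_j$ to $j=s+1$, so that $Y_{s+1}=\min_ig_i^1$. If the
index $i$ attains the minimum in $Y_j$, then $-\tau\le Y_{j+1}-Y_j\le b_i^j$. Every
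other index $i'$ has $b_{i'}^j\ge-\tau$. Hence
\[
\sum_{i=1}^r\sigma_{\alpha_i}(w_j)b_i^j\ge\bigl(w_j-\tfrac34\bigr)(Y_{j+1}-Y_j)-O(\tau).
\]
Since $Y_1=0$, summation by parts gives
\[
\sum_{j=1}^s\bigl(w_j-\tfrac34\bigr)(Y_{j+1}-Y_j)=\frac14Y_{s+1}-\frac1s\sum_{j=1}^sY_j,
\]
which proves the claim.

Let $\alpha=\min_i\alpha_i$, so that $\min_ig_i^1\ge\alpha\log N$. Up to the error
term, the right side of \eqref{eq:withgain} is at most
\[
\Bigl(\frac{r-1}4+\alpha(1-\alpha)-\frac\alpha4\Bigr)\log N
\le\Bigl(\frac{r-1}4+\frac9{64}\Bigr)\log N .
\]
Now take $s$ large, as before.
\end{proof}

\subsection{Combining partial solutions}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
We maintain vectors $\bar x_1,\dots,\bar x_r$, initially zero. A constraint
$\langle a,x\rangle\le1$ of $K_i$ has \emph{load} $L_a=\langle a,\bar x_i\rangle$. Let
$P=\sum_a2^{\lceil L_a\rceil}$, summed over all $R$ constraints, and put
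\[
c_i=\frac1P\sum_{a\text{ a constraint of }K_i}2^{\lceil L_a\rceil}a .
\]
Then $\langle c_i,x\rangle\le1$ on $K_i$. Apply Lemma~\ref{lem:block} and add $z_i$ to
$\bar x_i$. Repeat, with updated costs, until the scales returned sum to at least $1$.
This takes at most $2M$ iterations, and the final sum is less than $2$. As $T$ is
nonnegative, $T(\bar x)$ is at least the sum of the values $T(z)$, which is at least
$\OPT/\rho$.

To bound the loads, let $\Phi=\sum_a2^{L_a}$, so that $P\le2\Phi$. Each iteration
raises each load by at most $1$, and $2^t\le1+t$ on $[0,1]$. So an iteration increases
$\Phi$ by at most
\[
P\sum_i\langle c_i,z_i\rangle\le2r\theta\,\Phi .
\]
At the end $\Phi\le R\exp(4r)$, and every load is at most $L=\log_2R+6r$. The vectors
$\bar x_i/L$ are feasible and have value at least $\OPT/(\rho L^r)$.
\end{proof}

\section{The Oracle Lower Bound}\label{sec:lower}

We hide a random rectangle, with sides about $\sqrt n$, in an $n\times n$ matrix. The
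next lemma shows that it is very unlikely to affect the answer to any given query.

\begin{lemma}\label{lem:hide}
Let $W,W'\subseteq[n]$ be independent random sets, each containing every element
independently with probability $n^{-1/2}$. For any fixed $Q\in\R_{\ge0}^{n\times n}$
and $t>0$,
\[
\Pr\bigl[\one_W^\top Q\one_{W'}>t^2\|Q\|_F\bigr]\le(n+1)\exp(2-t).
\]
\end{lemma}

\begin{proof}
Let $q\ge0$ be a unit vector. Since $\exp(y)-1\le2y$ on $[0,1]$,
\[
\E\exp\langle q,\one_W\rangle\le\exp\bigl(2n^{-1/2}\|q\|_1\bigr)\le\exp(2).
\]
So for any fixed $q\ge0$, we have $\langle q,\one_W\rangle\le t\|q\|_2$ except with
probability $\exp(2-t)$. Applying this to $W'$ and each row of $Q$ gives
$\|Q\one_{W'}\|_2\le t\|Q\|_F$. Then apply it to $W$ and $q=Q\one_{W'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor\sqrt N\rfloor$ and $t=N^\delta$. We use only $n^2$ of the coordinates
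and view vectors as $n\times n$ matrices. The tensor is
\[
T(X_1,\dots,X_r)=\tr(X_1X_2\cdots X_r).
\]
In the \emph{null instance}, each $K_i$ is $K^0=\{X\ge0:\|X\|_F\le t^2\}$. Since
$r\ge2$, we have $\tr(X_1\cdots X_r)\le\prod_i\|X_i\|_F$, and so
$\OPT\le t^{2r}=N^{2\varepsilon/3}$.

In the \emph{planted instance}, draw independent sets $W_1,\dots,W_r$ as in
Lemma~\ref{lem:hide}, put $W_{r+1}=W_1$, and let
\[
K_i=\conv\bigl(K^0\cup\{\one_{W_i}\one_{W_{i+1}}^\top\}\bigr).
\]
With probability $1-o(1)$, we have
$\OPT\ge\prod_i|W_i|\ge(\sqrt n/2)^r=\Omega(N^{r/4})$. We let the planted oracles return
the null oracle's answer whenever that answer is optimal. For a query $Q$ to $K_i$,
this is the case if $\one_{W_i}^\top Q\one_{W_{i+1}}\le t^2\|Q\|_F$.

Suppose the algorithm makes at most $\exp(t/2)$ queries, and fix its random bits. Its
queries on the null instance do not depend on the sets $W_i$. By
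Lemma~\ref{lem:hide} and a union bound, all of them receive the same answers on the
planted instance, except with probability $(n+1)\exp(2-t/2)=o(1)$. Thus the two
outputs agree with probability $1-o(1)$. But the null output is at most
$N^{2\varepsilon/3}$ with probability at least $2/3$, while the planted output is
$\Omega(N^{\varepsilon})$ with probability at least $2/3-o(1)$. This is a
contradiction for large $N$.
\end{proof}

\section{Conclusion}

Given only the ability to maximize linear functions, a form of degree $r\ge2$ with
nonnegative coefficients can be maximized at a cost of $N^{1/4}$ per degree, and no
better. Thus no choice of constraint makes the problem harder than the log-density
prediction for Densest $k$-Subhypergraph by more than a factor of about $N^{1/4}$.
For packing constraints the corresponding factor is about $N^{9/64}$.

Two questions remain. The first is whether the $9/64$ can be removed, which would
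make random instances exactly the hardest ones for all packing problems. Our
analysis loses because $Y_j$ is a minimum over the coordinates, whose entropies may
fall at different values of $w$. The second concerns the running time. Its exponent
is doubly exponential in $\mathrm{poly}(1/\varepsilon)$, whereas the algorithm of
\cite{BCCFV10} has exponent $O(1/\varepsilon)$.

\appendix

\section{Computing Fair Points}\label{app:fair}

\begin{proof}[Proof of Lemma~\ref{lem:fair}]
Let $D=\kappa|V|$, and let $y^0$ be the average of the oracle's answers to the unit
vectors. Then $y^0$ is strictly positive, and $x\le Dy^0$ coordinatewise for every
$x\in\conv K$.

Start with $y=y^0$ and repeat the following step. Query the vector
$c(v)=\omega(v)/(y^0(v)+y(v))$, and let $p$ be the answer. If $\langle c,p\rangle\le2$,
output $z=(y^0+y)/2$. Otherwise replace $y$ by $y+\lambda(p-y)$, where
$\lambda=1/(2D^2)$.

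On termination, every $x\in K$ satisfies
$\sum_v\omega(v)x(v)/z(v)=2\langle c,x\rangle\le4\kappa$, as required.

To bound the number of steps, consider $H(y)=\sum_v\omega(v)\log(y^0(v)+y(v))$. On
$\conv K$ it varies by at most $\log(1+D)$. In one step, the numbers
\[
t_v=\lambda\,\frac{p(v)-y(v)}{y^0(v)+y(v)}
\]
satisfy $|t_v|\le\lambda D\le1/2$, so $\log(1+t_v)\ge t_v-t_v^2$. Since
$\langle c,y\rangle\le1$, the step increases $H$ by at least
\[
\lambda\langle c,p-y\rangle-\lambda^2D^2\ge\lambda/2 .
\]
Hence there are at most $4D^2\log(1+D)$ steps.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

Suppose that $p(x)=T(x,\dots,x)$ for a nonnegative tensor $T$, and that
$K_1=\dots=K_r=K$ is convex. Then $\max_Kp\le\OPT$. Conversely, for
$x_1,\dots,x_r\in K$, their average lies in $K$ and satisfies
\begin{equation}\label{eq:decouple}
p\Bigl(\frac{x_1+\dots+x_r}{r}\Bigr)\ge r^{-r}\,T(x_1,\dots,x_r).
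\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
The algorithm follows from Theorem~\ref{thm:main} and \eqref{eq:decouple}. For the
lower bound, regard the tensor of Theorem~\ref{thm:lower} as a form in $rN$ variables
over $K_1\times\dots\times K_r$. One oracle call for the product is simulated by $r$
calls for the factors. Apply Theorem~\ref{thm:lower} with $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:integer}]
Delete every hyperedge that is not itself feasible. Let $p$ be the sum, over the
remaining hyperedges, of the weight of the hyperedge times the product of its
variables. Let
\[
K=\Bigl\{x\in[0,1]^N:\sum_{v\in A}x(v)\le b_A\text{ for all }A\Bigr\}.
\]
This is a packing polytope with at most $(d+1)N$ nontrivial constraints, and it
contains the indicator vector of every feasible set. By Theorem~\ref{thm:packing} with
$\varepsilon/2$, and \eqref{eq:decouple}, we find $x\in K$ such that the optimum is at
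most $O(N^{\frac{r-1}4+\frac9{64}+\varepsilon})\,p(x)$.

Sample each vertex $v$ independently with probability $x(v)/(2r^2d)$. Then delete
every sampled vertex that lies in a violated constraint. The result is feasible.

Condition on the vertices of a hyperedge $f$ being sampled, and let $A$ contain
$t\ge1$ of them. Then $t\le\min\{r,b_A\}$, and so $b_A\le t(b_A-t+1)\le r(b_A-t+1)$.
The constraint for $A$ is violated only if at least $b_A-t+1$ of its other vertices are
sampled. By Markov's inequality, this has probability at most
\[
\frac{b_A}{2r^2d\,(b_A-t+1)}\le\frac1{2rd}.
\]
At most $rd$ sets meet $f$, so $f$ survives with probability at least $1/2$. The
expected weight of the output is therefore at least $\frac12(2r^2d)^{-r}p(x)$.

For Max $r$-CSP, take one set $A$ for each variable, consisting of its labels, with
$b_A=1$. Take one hyperedge for each satisfying assignment of each constraint. A
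feasible set is a partial assignment, and any extension of it has at least the same
value.
\end{proof}

\end{document}
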